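\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\gmin}{\gamma_{\min}}

\title{Diffusion Objectives as the ELBO\\ without Monotonic Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kingma and Gao proved that a weighted diffusion loss is a negative evidence lower bound (ELBO) with Gaussian noise augmentation, provided that the weighting is monotonic. Several widely used weightings are not.

We remove the condition. For every bounded weighting and every distribution of augmentation levels with the same maximal signal-to-noise ratio, we construct a generative model whose negative ELBO is exactly the weighted loss plus an explicit constant. The model evaluates the given network with a lag, and reduces to the usual reverse SDE in the setting of Kingma and Gao. It also converts excess training loss into a bound on the KL divergence from the data. No generative model can improve the constant in either statement uniformly in the dimension.

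Finally, we determine what monotonicity is needed for. The weighted loss is a \emph{tight} likelihood bound under some data augmentation, Gaussian or not, if and only if the weighting is monotonic.
\end{abstract}

\section{Introduction}

Diffusion models \citep{sohl,ho} are trained by summing denoising errors over noise levels, with a weight for each level. Uniform weighting gives the ELBO \citep{vdm,songml,huang}, but other weightings usually give better samples.

\citet{kg} reconciled the two for monotonic weightings. If the weight never increases with the signal-to-noise ratio, it is proportional to the tail function of a distribution over noise levels. The loss is then the negative ELBO of data perturbed at a level drawn from this distribution. Their theorem leaves out noise prediction with the cosine schedule \citep{iddpm}, the EDM objective \citep{edm}, and the other non-monotonic entries of their Table 1.

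This raises two questions. Are the remaining objectives also ELBOs? And does monotonicity matter once we allow other generative models and other augmentations? The answer to both is yes. Every weighted loss is a negative ELBO, and exactly the monotonic ones can be tight.

We proceed in the following order.
\begin{itemize}
\item Section \ref{sec:model} defines a family of reverse processes that may evaluate the network at an earlier, noisier state.
\item Section \ref{sec:obj} reviews the objectives and defines the \emph{deficit} of a weighting relative to an augmentation.
\item Section \ref{sec:main} gives the main result, an exact ELBO identity for arbitrary weightings with the optimal constant (Theorem \ref{thm:main}). It continues with an optimal KL guarantee for the same model (Theorem \ref{thm:kl}) and a converse to the theorem of Kingma and Gao (Theorem \ref{thm:tight}).
\item Section \ref{sec:examples} works out several weightings.
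\end{itemize}

\subsection{Related work}

The closest result is Theorem 1 of \citet{kg}. \citet{kim} had earlier bounded an average of KL divergences by a monotonically weighted loss. \citet{shi} read reweighted losses as mixtures of improved variational bounds and extended them to masked diffusion, again under monotonicity. The condition remains in recent treatments \citep{li,ma}.

A second line of work changes the amount of noise injected by the sampler. \citet[Theorem 1]{ddim} showed that each such choice has an ELBO equal to some weighted loss, and \citet{huang} computed the resulting factor in continuous time. We borrow this mechanism; it is the parameter $\eta$ below. Its factor is never less than one, so it only reaches weightings that lie above the tail function of the augmentation. We add a lag that handles weightings below it, and prove that the combination is optimal.

Our tools are classical. We use the coordinates of stochastic localization \citep{montanari} and the I-MMSE identity \citep{gsv}, which \citet{kong} applied to diffusion likelihoods. Paying for an outdated denoiser with a difference of MMSEs is familiar from discretization analyses \citep{benton,reeves}. The lower bounds use the threshold behavior of the MMSE of good codes and wiretap codes \citep[see][]{bustin}; \citet{xun} use code-based distributions for query lower bounds on diffusion sampling. Theorem \ref{thm:tight} builds on the description of a binary experiment by the law of its likelihood ratio \citep{blackwell}.

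\section{Model}
\label{sec:model}

Datapoints $x\in\R^d$ are drawn from a distribution $q$ of bounded support. We index noise levels by the signal-to-noise ratio (SNR) $\gamma=e^\lambda=\alpha_\lambda^2/\sigma_\lambda^2\in[0,T]$, where $T<\infty$. Generation runs from $\gamma=0$ upwards.

\subsection{Forward process and augmentation}

The usual noisy variable $z_\lambda=\alpha_\lambda x+\sigma_\lambda\epsilon$ is rescaled to $y_\gamma=\alpha_\lambda z_\lambda/\sigma_\lambda^2$, which changes no KL divergence. Its conditional law is
\[
q_\gamma(\cdot|x)=\N(\gamma x,\gamma I),
\]
and its marginal under $x\sim q$ is written $q_\gamma$. The standard forward process is $y_\gamma=\gamma x+B_\gamma$, with $B$ a Brownian motion.

A \emph{Gaussian augmentation} is a probability measure $\mu$ on $(0,T]$ whose support contains $T$. It replaces $x$ by the pair $(\gamma,y_\gamma)$ with $\gamma\sim\mu$. Its tail function is
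\[
W(\gamma):=\mu([\gamma,T]),
\]
which is positive for $\gamma<T$ and for $\mu$-almost every $\gamma$.

\subsection{Generative model}

A \emph{denoiser} is a bounded Borel function $f(y,\gamma)\in\R^d$ that predicts $x$. We set $f(\cdot,0):=0$. (Boundedness is a convenience; see the end of Appendix \ref{app:process}.)

Our models have two deterministic schedules. The \emph{lag} $\tau$ is nondecreasing, with $0\le\tau(\gamma)\le\gamma$. The \emph{stochasticity} $\eta_\gamma$ takes values in $(0,1]$. Consider
\begin{equation}
dy_\gamma=\Big[\frac{1+\eta_\gamma^2}{2}\,b_\gamma+\frac{1-\eta_\gamma^2}{2\gamma}\,y_\gamma\Big]d\gamma+\eta_\gamma\,dB_\gamma,\qquad y_0=0.
\label{eq:sde}
\end{equation}
The inference process $Q_x$ has $b_\gamma=x$. The generative model $P$ has
\[
b_\gamma=f(y_{\tau(\gamma)},\tau(\gamma)),
\]
and $p_\gamma$ denotes its marginal at level $\gamma$. Appendix \ref{app:process} constructs both processes and shows that $Q_x$ has the marginals $q_\gamma(\cdot|x)$ regardless of $\eta$.

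For $\eta\equiv1$, $Q_x$ is the standard forward process. If in addition $\tau(\gamma)=\gamma\mathbf 1\{\gamma\ge\gmin\}$, then $P$ is the usual reverse SDE, started at level $\gmin$ from the prior $\N(0,\gmin I)$.

\section{Diffusion Model Objectives}
\label{sec:obj}

\paragraph{The weighted loss.}
A \emph{weighting} is a bounded Borel function $w:[0,T]\to[0,\infty)$. Its loss is
\begin{equation}
\boxed{\;\Ls_w(x):=\frac12\int_0^T w(\gamma)\,e(\gamma;x)\,d\gamma,\qquad e(\gamma;x):=\E_{q_\gamma(y|x)}\|x-f(y,\gamma)\|^2.\;}
\end{equation}
Our convention gives $e(0;x)=\|x\|^2$. Because $\|\epsilon-\hat\epsilon\|^2d\lambda=\|x-f\|^2d\gamma$, this is the weighted loss of \citet{kg}, with the same $w$. Training on $[\gmin,T]$ means that $w=0$ below $\gmin$. Such a weighting is \emph{monotonic} if it agrees almost everywhere on $(\gmin,T)$ with a nonincreasing function.

\paragraph{The ELBO.}
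Let $\Ls(\gamma;x):=\KL{Q_x}{P}$, with both path laws restricted to $[0,\gamma]$. Treating $y_\gamma$ as observed and the earlier path as latent gives the bound
\[
\mathrm{ELBO}_\gamma(y;x):=\log p_\gamma(y)-\KL{Q_x(\cdot|y_\gamma=y)}{P(\cdot|y_\gamma=y)}\le\log p_\gamma(y).
\]
By the chain rule for the KL divergence,
\begin{equation}
\Ls(\gamma;x)=-\E_{q_\gamma(y|x)}[\mathrm{ELBO}_\gamma(y;x)]-\tfrac d2\log(2\pi e\gamma)\;\ge\;\KL{q_\gamma(\cdot|x)}{p_\gamma}.
\label{eq:elbo}
\end{equation}
Up to a known entropy, $\E_{\gamma\sim\mu}\Ls(\gamma;x)$ is thus the negative ELBO with augmentation $\mu$. When $\eta\equiv1$, the approximate posterior is a Brownian bridge and $\mathrm{ELBO}_\gamma$ depends on $y$ alone.

\paragraph{The excess loss.}
For $x\sim q$ and $\gamma>0$, put $m(y,\gamma):=\E[x|y_\gamma=y]$ and $\mmse_q(\gamma):=\E\|x-m(y_\gamma,\gamma)\|^2$. The least possible value of $\E_q\Ls_w$ is $\frac12\int w\,\mmse_q$, and $f$ exceeds it by
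\[
\Ex_w(q):=\frac12\int_0^Tw(\gamma)\,\E_{q_\gamma}\|m(y,\gamma)-f(y,\gamma)\|^2\,d\gamma.
\]
We will use the I-MMSE identity \citep{gsv}, valid whenever $\E\|x\|^2<\infty$:
\begin{equation}
I(x;y_\gamma)=\frac12\int_0^\gamma\mmse_q(s)\,ds.
\label{eq:immse}
\end{equation}

\subsection{The deficit of a weighting}

With the usual reverse SDE, augmentation by $\mu$ calls for weight $W(\gamma)$ at level $\gamma$, while the loss supplies $w(\gamma)$. The \emph{deficit} is the largest cumulative shortfall that lies ahead:
\begin{equation}
\boxed{\;h(s):=\max_{b\in[s,T]}\int_s^b\big(W(\gamma)-w(\gamma)\big)\,d\gamma.\;}
\end{equation}
This is the Skorokhod reflection of the cumulative shortfall, run backwards from $T$. Our results involve its initial value and its maximum:
\[
\Delta:=h(0)=\max_{0\le b\le T}\int_0^b(W-w),\qquad \Delta^*:=\max_s h(s)=\max_{0\le a\le b\le T}\int_a^b(W-w).
\]

The deficit also determines the model. For the lag, we go back until the accumulated weight covers the deficit:
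\begin{equation}
\tau(\gamma):=\sup\Big\{s\in[0,\gamma]:\int_s^\gamma w\ge h(\gamma)\Big\},\qquad\sup\emptyset:=0.
\label{eq:tau}
\end{equation}
Where there is no deficit, surplus weight is absorbed by lowering the stochasticity:
\begin{equation}
\kappa_\gamma:=\begin{cases}\max\{1,w(\gamma)/W(\gamma)\}&\text{if }h(\gamma)=0\text{ and }\gamma<T,\\1&\text{otherwise,}\end{cases}
\qquad\eta_\gamma:=\sqrt{\kappa_\gamma}-\sqrt{\kappa_\gamma-1}.
\label{eq:eta}
\end{equation}
Then $\sqrt\kappa=(1+\eta^2)/(2\eta)$. From now on, $P$ and $Q_x$ use these schedules, which depend only on $w$ and $\mu$.

\section{Every weighted loss as an ELBO with data augmentation}
\label{sec:main}

Our main result places no condition on the shape of $w$.

\begin{mdframed}
\begin{theorem}
\label{thm:main}
Let $w$ be any weighting and $\mu$ any Gaussian augmentation.

\emph{(a)} For every dimension, denoiser and datapoint,
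\begin{equation}
\Ls_w(x)+\frac\Delta2\|x\|^2=\E_{\gamma\sim\mu}\big[\Ls(\gamma;x)\big]\;\ge\;\E_{\gamma\sim\mu}\KL{q_\gamma(\cdot|x)}{p_\gamma}.
\label{eq:main}
\end{equation}

\emph{(b)} No generative model admits a smaller constant. For each $C<\Delta$ there are a dimension $d$ and a denoiser such that every measurable family $(\tilde p_\gamma)$ of distributions on $\R^d$ has an $x\in[-1,1]^d$ with
\[
\Ls_w(x)+\frac C2\|x\|^2<\E_{\gamma\sim\mu}\KL{q_\gamma(\cdot|x)}{\tilde p_\gamma}.
\]
\end{theorem}
\end{mdframed}

The proof of (a) has two ingredients. First, Girsanov's theorem gives (Appendix \ref{app:process})
\begin{equation}
\Ls(\gamma;x)=\frac12\int_0^\gamma\kappa_s\,e(\tau(s);x)\,ds.
\label{eq:pathkl}
\end{equation}
Averaging over $\gamma\sim\mu$ and exchanging the integrals,
\[
\E_{\gamma\sim\mu}[\Ls(\gamma;x)]=\frac12\int_0^Tv(s)\,e(\tau(s);x)\,ds,\qquad v:=\kappa W.
\]
Second, the lag transports $v$ onto $w$, apart from a mass $\Delta$ that it sends to level zero. Precisely, Appendix \ref{app:transport} shows that for every Borel $\varphi\ge0$,
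\begin{equation}
\boxed{\;\int_0^Tv(s)\,\varphi(\tau(s))\,ds=\Delta\,\varphi(0)+\int_0^Tw(s)\,\varphi(s)\,ds.\;}
\label{eq:transport}
\end{equation}
Taking $\varphi=e(\cdot\,;x)$ yields the equality in \eqref{eq:main}, and \eqref{eq:elbo} yields the inequality. Part (b) is proved in Appendix \ref{app:lower}. \hfill$\blacksquare$

\medskip
The theorem of \citet{kg} is the special case in which $w$ is monotonic, scaled to start at $1$, and $W=w$ on $[\gmin,T]$. There $h(s)=\max\{\gmin-s,0\}$, the model is the usual reverse SDE, and the constant $\gmin\|x\|^2/2$ is the KL term of the prior.

Outside that case, the model has to change. For the usual reverse SDE, \eqref{eq:pathkl} gives the weighting $W$ on $[\gmin,T]$. Two weighted losses that differ by a term independent of $f$ have the same weighting almost everywhere: take $f(y,\gamma)=x+\mathbf 1_E(\gamma)u$, with $u$ a unit vector and $E$ an arbitrary Borel set.

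Theorem \ref{thm:main} also gives an exact criterion. The loss $\Ls_w$ bounds the augmented KL divergence of some model in every dimension, with no constant, if and only if
\[
\int_0^\gamma w\;\ge\;\int_0^\gamma W\qquad\text{for all }\gamma\in[0,T].
\]

\subsection{From excess loss to KL divergence}

An ELBO does not by itself say that good training produces a good model. For our model it does, to the greatest extent possible.

\begin{mdframed}
\begin{theorem}
\label{thm:kl}
Let $w$ be any weighting and $\mu$ any Gaussian augmentation.

\emph{(a)} For every dimension, denoiser and data distribution,
\begin{equation}
\E_{\gamma\sim\mu}\KL{q_\gamma}{p_\gamma}\le\Ex_w(q)+\frac{\Delta^*}2\,\E_q\|x\|^2.
\label{eq:kl}
\end{equation}

\emph{(b)} For each $C<\Delta^*$ there are a dimension $d$ and a denoiser such that every measurable family $(\tilde p_\gamma)$ has a distribution $q$ on $[-1,1]^d$ with
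\[
\E_{\gamma\sim\mu}\KL{q_\gamma}{\tilde p_\gamma}>\Ex_w(q)+\frac C2\,\E_q\|x\|^2.
\]
\end{theorem}
\end{mdframed}

Part (a) is proved in Appendix \ref{app:kl}, and part (b) in Appendix \ref{app:lower}. The constant $\Delta^*$ vanishes exactly when $w\ge W$ almost everywhere. That condition is known to suffice for the usual reverse SDE \citep{songml,kim}. Part (b) shows that it is necessary for every way of turning a denoiser into a distribution.

\subsection{Monotonicity is equivalent to tightness}

We now allow an arbitrary augmentation, meaning any Markov kernel $A(\cdot|x)$ from $\R^d$ to a measurable space. Maximum likelihood on augmented data minimizes $\E_q\KL{A(\cdot|x)}{p}$ over $p$. A variational bound for this problem is tight if, with unrestricted networks, it has the same minimum.

So that a fixed prior does not stand in the way, we let the prior $p_{\min}$ at level $\gmin$ be trained too, with a weight $\beta\ge0$:
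\[
J(x):=\Ls_w(x)+\beta\,\KL{q_{\gmin}(\cdot|x)}{p_{\min}}.
\]
The second term is omitted if $\gmin=0$.

\begin{mdframed}
\begin{theorem}
\label{thm:tight}
Fix any $d\ge1$. Let $w$ vanish below $\gmin\in[0,T)$, with $\int w>0$. The following are equivalent.

\emph{(i)} The weighting $w$ is monotonic.

\emph{(ii)} There are an augmentation $A$, numbers $\beta\ge0$ and $\zeta>0$, and a function $c:\R^d\to\R$ such that, for every $q$ supported on at most two points,
\begin{equation}
\inf_{f,\,p_{\min}}\E_q[J(x)+c(x)]=\zeta\,\inf_p\E_q\KL{A(\cdot|x)}{p}.
\label{eq:tight}
\end{equation}
Under \emph{(i)}, a Gaussian noise augmentation satisfies \eqref{eq:tight} with $c=0$ for all $q$ of bounded support.
\end{theorem}
\end{mdframed}

Condition (ii) mentions neither a sampler nor an inference model, so no choice of these can make a non-monotonic loss tight. The proof, in Appendix \ref{app:tight}, recovers the law of the likelihood ratio of $A$ from the optimal values of the loss. If $w$ is not monotonic, this law would have to take negative values.

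\section{Examples}
\label{sec:examples}

\paragraph{The monotonic envelope.}
Scale $w$ to have essential supremum $1$, and let $T$ be the top of its essential support. Choose $\mu$ so that $W(\gamma)=\operatorname{ess\,sup}_{s>\gamma}w(s)$ almost everywhere. Then $W\ge w$ and $\eta=1$ almost everywhere, and
\[
\Delta=\Delta^*=\int_0^T(W-w).
\]
Hence every nonzero weighted loss is a negative ELBO for the \emph{unchanged} forward process. If $w$ has a single peak, the sampler follows the usual reverse SDE from the peak onwards. For instance, the `EDM-monotonic' weighting of \citet{kg} is the envelope of the EDM weighting. The two losses are negative ELBOs for the same augmentation, under dynamics that differ only before the peak.

\paragraph{Noise prediction with the cosine schedule.}
Here $w=\operatorname{sech}(\lambda/2)=2\sqrt\gamma/(1+\gamma)$. With $\gmin=0$, $T\ge1$ and $W$ the envelope,
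\[
\Delta=\Delta^*=\int_0^1\Big(1-\frac{2\sqrt\gamma}{1+\gamma}\Big)d\gamma=\pi-3.
\]
For $x\in[-1,1]^d$, the constant in \eqref{eq:main} is below $0.071$ nats per dimension.

Rescaling the loss trades off the two terms of \eqref{eq:kl}. Keep $W$ and replace $w$ by $cw$ with $c\ge1$. Since $w\ge\sqrt\gamma$ on $[0,1]$, we get $\Delta^*\le\int_0^{c^{-2}}(1-c\sqrt\gamma)\,d\gamma=1/(3c^2)$. Suppose that $\E_q\|x\|^2\le S$ and $\Ex_w(q)\le\varepsilon$, where $0<\varepsilon\le S/3$. The choice $c=(S/(3\varepsilon))^{1/3}$ gives
\[
\E_{\gamma\sim\mu}\KL{q_\gamma}{p_\gamma}\le\tfrac32\,(S/3)^{1/3}\,\varepsilon^{2/3}.
\]
No model achieves a dimension-free bound $O(S^{1-\alpha}\varepsilon^\alpha)$ with $\alpha>2/3$; see Appendix \ref{app:lower}.

\paragraph{An oscillating weighting.}
Let $\mu$ be the point mass at $T$, and let $w(\gamma)=1+\sin(2\pi n\gamma/T)$ for an integer $n\ge1$. No multiple of $w$ lies above $W\equiv1$, so changing the stochasticity cannot produce this loss at any scale. Nevertheless $h(s)=\frac T{2\pi n}(1-\cos(2\pi ns/T))$, so $\Delta=0$ and $\Delta^*=T/(\pi n)$. In particular $\Ls_w(x)=\Ls(T;x)$ exactly.

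\section{Conclusion and Discussion}

Three properties that hold together for monotonic weightings separate in general. A likelihood bound without a constant requires the cumulative weight to dominate that of the augmentation. A KL guarantee without a constant requires pointwise domination. Tightness requires monotonicity. Each condition is also sufficient, and $\Delta$ and $\Delta^*$ are the exact costs of violating the first two. Equality with an ELBO, up to a constant, holds for every weighting.

The construction assigns a sampler to each training objective. It would be interesting to learn whether the lag, which is optimal in the worst case, also helps trained networks.

\appendix

\section{Main proof}

This appendix proves \eqref{eq:pathkl} and \eqref{eq:transport}, which completes Theorem \ref{thm:main}(a).

\subsection{The processes and their KL divergence}
\label{app:process}

Fix a horizon $\gamma$ with $W(\gamma)>0$. On $[0,\gamma]$ we have $\kappa\le\max\{1,\sup w/W(\gamma)\}$, so $\eta$ is bounded away from zero. For $0<r\le s\le\gamma$, define
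\[
\Phi(s,r):=\exp\int_r^s\frac{1-\eta_t^2}{2t}\,dt.
\]
For almost every $r$,
\[
\partial_r[r\Phi(s,r)]=\Phi(s,r)\,\eta_r\sqrt{\kappa_r},\qquad\partial_r[r\Phi(s,r)^2]=\Phi(s,r)^2\eta_r^2.
\]
As $r\to0$, the quantity $r\Phi(s,r)^2=s\exp(-\int_r^s\eta_t^2\,dt/t)$ tends to zero, and therefore so does $r\Phi(s,r)$. Integration gives
\begin{equation}
\int_0^s\Phi(s,r)\,\eta_r\sqrt{\kappa_r}\,dr=s,\qquad\int_0^s\Phi(s,r)^2\eta_r^2\,dr=s.
\label{eq:moments}
\end{equation}

Let $u$ be the coordinate process on $C([0,\gamma],\R^d)$ under Wiener measure $R$. By \eqref{eq:moments}, the Wiener integral
\begin{equation}
y_s:=\int_0^s\Phi(s,r)\,\eta_r\,du_r
\label{eq:y}
\end{equation}
is well defined. For $s>0$ it satisfies $dy_s=\frac{1-\eta_s^2}{2s}y_s\,ds+\eta_s\,du_s$, so the paths of $y$ and $u$ determine each other. For a bounded progressively measurable process $b$, set
\begin{equation}
\frac{dR^b}{dR}:=\exp\Big(\int_0^\gamma\sqrt{\kappa_s}\,b_s\cdot du_s-\frac12\int_0^\gamma\kappa_s\|b_s\|^2ds\Big).
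\label{eq:density}
\end{equation}
By Novikov's criterion and Girsanov's theorem \citep[Chapter 6]{ls}, $R^b$ is a probability measure under which $du=\sqrt\kappa\,b\,ds+dB$ for a Brownian motion $B$. Thus $y$ solves \eqref{eq:sde}. The laws for different horizons are consistent. We define $Q_x$ and $P$ as $R^b$ for $b_s=x$ and $b_s=f(y_{\tau(s)},\tau(s))$, respectively.

Under $R^b$, the logarithm of $dR^b/dR^{b'}$ is $\int\sqrt\kappa\,(b-b')\cdot dB+\frac12\int\kappa\|b-b'\|^2ds$. The first term has mean zero, so
\begin{equation}
\KL{R^b}{R^{b'}}=\frac12\,\E_{R^b}\int_0^\gamma\kappa_s\|b_s-b'_s\|^2ds.
\label{eq:girsanov}
\end{equation}
Under $Q_x$, equations \eqref{eq:moments} and \eqref{eq:y} show that $y_s\sim\N(sx,sI)$. Consequently
\[
\E_{Q_x}\|x-f(y_{\tau(s)},\tau(s))\|^2=e(\tau(s);x),
\]
and \eqref{eq:girsanov} becomes \eqref{eq:pathkl}. \hfill$\blacksquare$

\paragraph{Unbounded denoisers.}
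Suppose that $f$ is only Borel, with $\Ls_w(x)<\infty$. Then \eqref{eq:transport} gives $\int_0^\gamma\kappa_se(\tau(s);x)\,ds<\infty$. Since $Q_x$ is equivalent to $R$, the density \eqref{eq:density} is still defined, and it has total mass at most one. Assign any missing mass to an extra state representing explosion. The stochastic integral above is square integrable under $Q_x$, so \eqref{eq:main} holds at $x$ by the same calculation.

\subsection{Transport of the weights}
\label{app:transport}

\begin{lemma}
\label{lem:transport}
With $v=\kappa W$, the following hold.
\begin{enumerate}
\item[(i)] $\int_s^T(v-w)=h(s)$ for all $s\in[0,T]$.
\item[(ii)] The lag $\tau$ is nondecreasing and satisfies \eqref{eq:transport}.
\item[(iii)] $\eta_s=1$ whenever $\tau(\gamma)<s<\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $h=M-F$, where $F(s):=\int_0^s(W-w)$ and $M(s):=\max_{[s,T]}F$. Both functions are Lipschitz, and $M$ is nonincreasing.

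On the relatively open set $\{h>0\}$, the function $M$ is locally constant and $\kappa=1$. Hence $h'=w-W=w-v$ almost everywhere on this set.

On $\{h=0\}$, the nonnegative function $h$ is at its minimum, so $h'=0$ almost everywhere. It follows that $W-w=F'=M'\le0$, and then $v=w$ by \eqref{eq:eta}. So $h'=w-v$ almost everywhere here as well. Integrating from $s$ to $T$ and using $h(T)=0$ proves (i).

(ii) Put $U(\gamma):=\int_0^\gamma w$ and $V(\gamma):=\int_0^\gamma v$. By (i),
\[
V(\gamma)=\Delta+U(\gamma)-h(\gamma).
\]
The function $V$ is continuous and strictly increasing, because $v\ge W>0$ on $[0,T)$.

Fix $s\in(0,T]$. By \eqref{eq:tau}, $\tau(\gamma)\ge s$ holds exactly when $\gamma\ge s$ and $U(\gamma)-U(s)\ge h(\gamma)$. The second condition says that $V(\gamma)\ge\Delta+U(s)$. It implies the first, since $\Delta+U(s)\ge V(s)$. Therefore
\[
\{\gamma:\tau(\gamma)\ge s\}=\{\gamma:V(\gamma)\ge\Delta+U(s)\}.
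\]
Each of these sets is an interval ending at $T$, so $\tau$ is nondecreasing. Under $v(\gamma)\,d\gamma$ the set has mass $V(T)-\Delta-U(s)=\int_s^Tw$. The image of $v(\gamma)\,d\gamma$ under $\tau$ thus equals $w(s)\,ds$ on $(0,T]$. Its total mass is $V(T)=\Delta+U(T)$, which leaves mass $\Delta$ at zero. This is \eqref{eq:transport}.

(iii) If $h(s)=0$, then $\tau(s)=s>\tau(\gamma)$ although $s<\gamma$, contradicting (ii). So $h(s)>0$ and $\eta_s=1$.
\end{proof}

\section{The KL guarantee}
\label{app:kl}

We prove Theorem \ref{thm:kl}(a) by comparing $P$ with the process that uses the optimal denoiser and no lag. Fix a horizon $\gamma$ as in Appendix \ref{app:process}. Let $P^*:=R^b$ for $b_s=m_s:=m(y_s,s)$, which is bounded because $q$ has bounded support.

\subsection{The marginals of $P^*$}

We use the following case of \citet[Corollary 3.7]{bs}. Let $X_s=\int_0^sa_r\,dr+\int_0^sg_r\,dB_r$, where $a$ is adapted, $g$ is a deterministic scalar, and $\E\int_0^\gamma(\|a_r\|+g_r^2)\,dr<\infty$. Put $\hat a(s,z):=\E[a_s|X_s=z]$. Then
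\[
d\hat X_s=\hat a(s,\hat X_s)\,ds+g_s\,d\hat B_s
\]
has a weak solution such that $\hat X_s$ and $X_s$ have the same law for each $s$.

Draw $x\sim q$ and then a path from $Q_x$, so that $y_s\sim q_s$. Apply the cited result to $X_s=\Phi(\gamma,s)y_s$. Here $g_s=\Phi(\gamma,s)\eta_s$ and $a_s=g_s\sqrt{\kappa_s}\,x$, and integrability follows from \eqref{eq:moments}.

Set $\hat y_s:=\hat X_s/\Phi(\gamma,s)$ and $\hat u_s:=\int_0^sg_r^{-1}d\hat X_r$. Then $\hat y_s\sim q_s$, the pair $(\hat y,\hat u)$ satisfies \eqref{eq:y}, and
\[
d\hat u_s=\sqrt{\kappa_s}\,m(\hat y_s,s)\,ds+d\hat B_s.
\]
This drift is a bounded progressive functional of $\hat u$, so Girsanov's theorem identifies the law of $\hat u$ as $P^*$. Hence $y_s\sim q_s$ under $P^*$.

\subsection{The cost of the lag}

For $s>0$, define
\[
\psi(s):=\E_{q_s}\|m(y,s)\|^2,\qquad D(s):=\E_{q_s}\|m(y,s)-f(y,s)\|^2,
\]
and set $\psi(0)=D(0)=0$.

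Consider the standard process $\bar y_t=tx+B_t$ with $x\sim q$. Its current value is sufficient for $x$, so $m(\bar y_t,t)=\E[x\,|\,\bar y_r,\ r\le t]$ is a martingale. In particular, $\psi$ is nondecreasing and $0\le\psi\le\E_q\|x\|^2$. By the innovation theorem \citep[Chapter 7]{ls}, $\bar y$ solves $d\bar y_t=m(\bar y_t,t)\,dt+d\bar B_t$ for a Brownian motion $\bar B$.

We claim that for $s>0$,
\begin{equation}
\E_{P^*}\|m_s-f(y_{\tau(s)},\tau(s))\|^2=D(\tau(s))+\psi(s)-\psi(\tau(s)).
\label{eq:pyth}
\end{equation}
If $\tau(s)=0$, both sides equal $\psi(s)$. Otherwise, Lemma \ref{lem:transport}(iii) shows that on $[\tau(s),s]$ the process $y$ under $P^*$ solves the same SDE as $\bar y$. Both start from $q_{\tau(s)}$. An SDE with bounded measurable drift and unit diffusion is unique in law, so the two processes have the same law on this interval. Thus $\E_{P^*}[m_s|y_{\tau(s)}]=m_{\tau(s)}$, and \eqref{eq:pyth} follows by orthogonality.

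The data processing inequality gives $\KL{q_\gamma}{p_\gamma}\le\KL{P^*}{P}$. Apply \eqref{eq:girsanov} and \eqref{eq:pyth}, average over $\gamma\sim\mu$, and use \eqref{eq:transport} for $D$ and for $\psi$:
\begin{align*}
\E_{\gamma\sim\mu}\KL{q_\gamma}{p_\gamma}
&\le\frac12\int_0^Tv(s)\big[D(\tau(s))+\psi(s)-\psi(\tau(s))\big]ds\\
&=\Ex_w(q)+\frac12\int_0^T(v-w)\,\psi.
\end{align*}
Finally, write $\psi(s)=\int_0^{\E_q\|x\|^2}\mathbf 1\{\psi(s)>t\}\,dt$. Each set $\{\psi>t\}$ is empty or an interval ending at $T$. By Lemma \ref{lem:transport}(i), the integral of $v-w$ over it is at most $\Delta^*$. This proves \eqref{eq:kl}. \hfill$\blacksquare$

\section{Optimality of the constants}
\label{app:lower}

\subsection{The MMSE of orthogonal codes}

The following threshold behavior is standard. We include a proof for completeness.

\begin{lemma}
\label{lem:code}
Let $q$ be uniform on $M$ orthogonal vectors of squared norm $S$. Suppose that $S\to\infty$ and $2\log M/S\to\gamma_0\ge0$. Then $\mmse_q/S\to\mathbf 1_{[0,\gamma_0]}$ in $L^1[0,T]$.
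\end{lemma}

\begin{proof}
We always have $0\le\mmse_q\le S$. Take any $\gamma>\gamma'>\gamma_0$. Given the true vector $x_i$, the statistics $\langle y_\gamma,x_j\rangle/\sqrt{\gamma S}$ are Gaussian with variance one and mean $\sqrt{\gamma S}\,\mathbf 1\{j=i\}$. Decode by choosing the largest. Comparing each statistic with $\sqrt{\gamma'S}$ bounds the error probability by
\[
p_e\le\exp\big(-(\sqrt\gamma-\sqrt{\gamma'})^2S/2\big)+Me^{-\gamma'S/2}\longrightarrow0.
\]
Hence $\mmse_q(\gamma)/S\le2p_e\to0$ for each $\gamma>\gamma_0$. By dominated convergence, $\int_{\gamma_0}^\gamma\mmse_q/S\to0$.

On the other hand, \eqref{eq:immse} and Fano's inequality give
\[
\int_0^\gamma\frac{\mmse_q}S=\frac{2I(x;y_\gamma)}S\ge\frac2S\big((1-p_e)\log M-\log2\big)\longrightarrow\gamma_0.
\]
So the integral of the nonnegative function $1-\mmse_q/S$ over $[0,\gamma_0]$ tends to zero.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main}(b) and \ref{thm:kl}(b)}

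Choose $0\le a<b\le T$ with $\int_a^b(W-w)>C$. By continuity this is possible when $C<\Delta^*$. When $C<\Delta$, we take $a=0$.

Let $K:=\lceil e^{aS/2}\rceil$ and $n:=\lceil e^{(b-a)S/2}\rceil$. Take $nK$ orthogonal vectors of squared norm $S$ in $[-1,1]^d$. Rescaled rows of a Hadamard matrix will do, with $d\ge\max\{nK,S\}$ a power of two. Split the vectors into $n$ blocks of size $K$. Let $q^i$ be uniform on block $i$, and let $\bar q$ be uniform on all the vectors. Let $f$ be the optimal denoiser for $\bar q$. By Lemma \ref{lem:code},
\[
G:=\mmse_{\bar q}-\frac1n\sum_i\mmse_{q^i}\qquad\text{satisfies}\qquad G/S\to\mathbf 1_{[a,b]}\ \text{ in }L^1[0,T].
\]

Our choice of $f$ gives
\[
\frac1n\sum_i\Ex_w(q^i)=\frac12\int_0^TwG.
\]
Now regard $i$ as a uniform random index. For any $\tilde p_\gamma$, using \eqref{eq:immse},
\[
\frac1n\sum_i\KL{q^i_\gamma}{\tilde p_\gamma}\ge I(i;y_\gamma)=I(x;y_\gamma)-I(x;y_\gamma|i)=\frac12\int_0^\gamma G.
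\]
Averaging over $\mu$ and subtracting,
\[
\frac1n\sum_i\Big[\E_{\gamma\sim\mu}\KL{q^i_\gamma}{\tilde p_\gamma}-\Ex_w(q^i)\Big]\ge\frac12\int_0^T(W-w)\,G=\frac S2\Big(\int_a^b(W-w)+o(1)\Big).
\]
The right side does not involve $\tilde p$, and exceeds $CS/2$ for large $S$. Some $q^i$ therefore satisfies the inequality of Theorem \ref{thm:kl}(b). If $a=0$, each $q^i$ is a point mass at some $x_i$ and $\Ex_w(q^i)=\Ls_w(x_i)$, which gives Theorem \ref{thm:main}(b). \hfill$\blacksquare$

\medskip
Taking a product of $k$ independent copies multiplies $d$, $S$ and $G$ by $k$. The violation can thus be made proportional to the dimension.

\paragraph{The exponent $2/3$.}
For the cosine example of Section \ref{sec:examples}, take $a=0$ and $b\le1$. By symmetry, all the points $x_i$ have the same loss $\varepsilon=\frac S2(\int_0^bw+o(1))$. Since $w\le2\sqrt\gamma$, we have $\varepsilon\le Sb^{3/2}$ for large $S$. For any model, some point has augmented KL divergence at least $\frac12\int WG\ge Sb/3$. Letting $b\to0$ rules out a bound $O(S^{1-\alpha}\varepsilon^\alpha)$ with $\alpha>2/3$.

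\section{Relationship between tightness and monotonicity}
\label{app:tight}

Here we prove Theorem \ref{thm:tight}. Let $\bar w:=w+\beta\mathbf 1_{(0,\gmin)}$, extended by zero beyond $T$. For any kernel $A$, the infimum of $\E_q\KL{A(\cdot|x)}{p}$ over $p$ is the mutual information $I_A(q)$ between its input and output. Together with \eqref{eq:immse}, this gives
\begin{equation}
\inf_{f,\,p_{\min}}\E_q[J(x)]=\frac12\int_0^T\bar w\,\mmse_q.
\label{eq:minJ}
\end{equation}

Suppose that (i) holds, and take $\beta=\zeta=\operatorname{ess\,sup}w$. Then $\bar w/\beta$ is almost everywhere the tail function of a probability measure $\mu$ on $(0,T]$. Let $A$ output $(\gamma,y_\gamma)$ with $\gamma\sim\mu$. By \eqref{eq:immse}, $\zeta I_A(q)$ equals \eqref{eq:minJ} for every $q$ of bounded support. This proves (ii) and the last sentence of the theorem.

For the rest of the appendix, suppose that (ii) holds. Taking $q$ to be a point mass shows that $c\equiv0$. Hence, for every two-point distribution $q$,
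\begin{equation}
\zeta I_A(q)=\frac12\int_0^T\bar w\,\mmse_q.
\label{eq:match}
\end{equation}

\subsection{Both sides as convolutions}

Fix $x_0,x_1$ at distance $r>0$, and let $q$ give $x_1$ the probability $\operatorname{sigmoid}(t)$, where $t\in\R$. With $H$ the binary entropy, define
\[
k(t):=\frac1{2\cosh(t/2)},\qquad
\phi(t):=\frac{H(\operatorname{sigmoid}(t))}{k(t)}=e^{t/2}\log(1+e^{-t})+e^{-t/2}\log(1+e^t).
\]
Then $k(t)^2=\operatorname{sigmoid}(t)\operatorname{sigmoid}(-t)$. The functions $\phi,\phi',\phi''$ are integrable, and differentiation shows that $\phi/4-\phi''=k$. The Fourier transforms therefore satisfy
\begin{equation}
(\tfrac14+\omega^2)\,\hat\phi(\omega)=\hat k(\omega)=\frac\pi{\cosh(\pi\omega)}\ne0.
\label{eq:fourier}
\end{equation}

Consider any channel, with output densities $\rho_0,\rho_1$ at $x_0,x_1$ relative to a common dominating measure. On $\{\rho_0\rho_1>0\}$, put $\ell:=\log(\rho_1/\rho_0)$. Let $\nu$ be the image under $\ell$ of the measure with density $\sqrt{\rho_0\rho_1}$. This is a \emph{nonnegative} measure on $\R$ of mass at most one, and it does not depend on $t$.

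Where $\rho_0\rho_1=0$, the output determines the input. Elsewhere the posterior log-odds are $t+\ell$, and the output density is
\[
\operatorname{sigmoid}(t)\,\rho_1+\operatorname{sigmoid}(-t)\,\rho_0=\frac{k(t)}{k(t+\ell)}\sqrt{\rho_0\rho_1}.
\]
The posterior entropy is $k(t+\ell)\phi(t+\ell)$, and the posterior variance is $r^2k(t+\ell)^2$. Write $\nu_A$ for the measure of $A$, and $\nu_\gamma$ for that of the Gaussian channel at SNR $\gamma$. Averaging over the output gives
\begin{align*}
I_A(q)&=k(t)\Big[\phi(t)-\int\phi(t+\ell)\,\nu_A(d\ell)\Big],\\
\mmse_q(\gamma)&=r^2k(t)\int k(t+\ell)\,\nu_\gamma(d\ell).
\end{align*}
In terms of the finite measure $\bar\nu:=\int_0^T\bar w(\gamma)\,\nu_\gamma\,d\gamma$, equation \eqref{eq:match} reads
\[
\zeta\int\phi(t+\ell)\,(\delta_0-\nu_A)(d\ell)=\frac{r^2}2\int k(t+\ell)\,\bar\nu(d\ell)\qquad\text{for all }t\in\R.
\]
Both sides are integrable in $t$. Take Fourier transforms and divide by $\hat\phi$, using \eqref{eq:fourier}. We obtain an identity of tempered distributions:
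\begin{equation}
\boxed{\;\zeta\,(\delta_0-\nu_A)=\frac{r^2}2\Big(\frac14-\frac{d^2}{d\ell^2}\Big)\bar\nu.\;}
\label{eq:dist}
\end{equation}

\subsection{Positivity}

Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. Test \eqref{eq:dist} against $\theta(\ell):=e^{\ell/2}\chi(2\ell/r^2)$. We have $\theta(0)=0$ and
\[
\frac{r^2}2\Big(\theta''-\frac\theta4\Big)(\ell)=e^{\ell/2}\Big(\chi'+\frac2{r^2}\chi''\Big)(2\ell/r^2).
\]
The measure $e^{\ell/2}\nu_\gamma(d\ell)$ is the law of the Gaussian log-likelihood ratio given $x_1$, which is $\N(\gamma r^2/2,\gamma r^2)$. So, with $\xi\sim\N(0,1)$,
\[
0\le\zeta\int\theta\,d\nu_A=\int_0^T\bar w(\gamma)\;\E\Big[\Big(\chi'+\frac2{r^2}\chi''\Big)\Big(\gamma+\frac{2\sqrt\gamma}r\,\xi\Big)\Big]d\gamma.
\]
This holds for every $r>0$. Letting $r\to\infty$, dominated convergence gives $\int_0^\infty\bar w\,\chi'\ge0$.

Since $\chi\ge0$ was arbitrary, the distributional derivative of $\bar w$ on $(0,\infty)$ is nonpositive. Thus $\bar w$ agrees almost everywhere with a nonincreasing function. As $w=\bar w$ on $(\gmin,T)$, this proves (i). \hfill$\blacksquare$

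\section{Limitations}

The results concern continuous-time models, and we report no experiments. When $\Delta^*>0$, the lagged model need not reproduce the data even with the optimal denoiser; Theorem \ref{thm:kl} bounds this error. The constants are optimal over all dimensions and data distributions, so smaller ones may hold in a fixed dimension or for restricted data.

The proof of Theorem \ref{thm:tight} uses pairs of datapoints at arbitrarily large distance. The theorem also concerns the likelihood of the whole augmented datapoint. It does not cover conditional likelihoods in which the model is handed side information about $x$.

\end{document}
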